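# On the density of proper efficient points for arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu proved that the proper efficient points of a compact set are dense in its efficient points when the space is locally convex and the ordering cone is closed and has a base. We treat arbitrary convex cones, other than subspaces, in separated topological vector spaces. We give a condition on the cone that implies density for every compact set, and that is necessary when the space is metrizable, Baire or barrelled. We also characterize the cones for which density holds for every weakly compact set in a metrizable locally convex space, and for every weakly compact convex set in a reflexive Banach space. Finally, among complete metrizable spaces, only the locally convex ones satisfy Fu's theorem for all closed cones with a base.

*2020 Mathematics Subject Classification.* Primary 90C29; Secondary 46A16, 46A55.

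*Key words and phrases.* Proper efficient point, nonclosed cone, topological vector space, density.

In [8], Fu proved two density theorems for a closed convex cone in a locally convex space. The first concerns compact sets and requires a base. The second concerns weakly compact sets and requires a bounded base. From them he derived the theorem of Arrow, Barankin, and Blackwell [1] in that setting.

Here we ask which convex cones have these density properties. The cone need not be closed or pointed, and for compact sets the space need not be locally convex. Theorems 1 and 2 contain Fu's two theorems, and their hypotheses are necessary in metrizable spaces. Theorem 3 treats convex sets. Theorem 4 shows that, for closed cones in complete metrizable spaces, passing to Benson's weaker notion of proper efficiency does not remove the obstruction.

We begin with the notation.

The letter $E$ stands for a real separated topological vector space, and $E^*$ for its dual, which may be trivial. A neighbourhood always means a neighbourhood of the origin. Throughout, $C\subset E$ is a convex cone that contains $0$ and is not a linear subspace. We put
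$$P=C\setminus(-C),\qquad C^\sharp=\{f\in E^*: f(p)>0\text{ for all }p\in P\}.$$
Then $P\ne\emptyset$, $P+C\subset P$, and $\operatorname{int}(C)\subset P\subset C\subset\operatorname{cl}(P)$. If $C$ is pointed, then $P=C\setminus\{0\}$. A base of $C$ is a convex set $B$ with $0\notin\operatorname{cl}(B)$ and $C=\operatorname{cone}(B)$.

A point $x$ of a set $A$ is *efficient*, written $x\in E(A,C)$, if $(x-A)\cap P=\emptyset$. Following Henig [11] and Luc [14], it is *proper efficient*, written $x\in\operatorname{Prop}E(A,C)$, if $x\in E(A,K)$ for some convex cone $K\neq E$ with $P\subset\operatorname{int}(K)$. We study the inclusion
$$E(A,C)\subset\operatorname{cl}(\operatorname{Prop}E(A,C)).\tag{1}$$

In [8] the cone $K$ is also required to be closed, and under the hypotheses of [8] our proofs give a closed $K$. For nonclosed cones this requirement is unsuitable. For example, let $C$ be the open quadrant of $\mathbb R^2$ together with $0$, and let $A=\{0,(-1,0),(0,-1)\}$. Then $0$ is proper efficient, with $K=C$, but no closed $K$ will do.

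An *expansion* of $C$ is an open convex set $O$ such that $P\subset O$, $0\notin O$, and $sO=O$ for all $s>0$. Taking $O=\operatorname{int}(K)$ in one direction and $K=O\cup\{0\}$ in the other, we see that $x\in A$ is proper efficient if and only if $x-A$ misses some expansion.

The Hahn–Banach theorem holds in the following form without local convexity.

**(HB)** If $O$ is a nonempty open convex set with $sO=O$ for all $s>0$, and $M$ is a nonempty convex set disjoint from $O$, then some $f\in E^*$ satisfies $f>0$ on $O$ and $f\le0$ on $M$.

In particular, expansions exist if and only if $C^\sharp\ne\emptyset$, and no expansion is dense in $E$.

The weak closure of $C$ is
$$\widehat C=\{v\in E: f(v)\ge0\text{ whenever }f\in E^*\text{ and }f\ge0\text{ on }C\}.$$
It equals $\operatorname{cl}(C)$ when $E$ is locally convex or $\operatorname{int}(C)\neq\emptyset$. Put
$$N=\widehat C\setminus(P\cup\{0\}).$$
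Our condition for compact sets is
$$C^\sharp\neq\emptyset\quad\text{and}\quad N+P\subset\operatorname{int}(C).\tag{A}$$
The inclusion can hold in two ways. Either $N=\emptyset$, which means that $C$ is weakly closed and pointed. Or $C$ has interior points and no segment in its boundary joins a point of $N$ to a point of $P$.

We shall use the standard fact that a nonempty compact set $A$ has an efficient point with respect to any closed convex cone $K$. Indeed, by Zorn's lemma one of the compact sets $A\cap(a-K)$, $a\in A$, is minimal, and the corresponding $a$ is efficient. In a locally convex space the same holds for weakly compact sets.

**Lemma 1.** *Let $O$ be an expansion of $C$.*

(i) *$\widehat C+O\subset O$.*

(ii) *Let $x\in A$ and $0\in V\subset E$. Suppose that $A\cap(x-\operatorname{cl}(O))$ is compact, or that it is weakly compact and $E$ is locally convex. If $(x-A)\cap O\subset V$, then $x-z\in V$ for some $z\in\operatorname{Prop}E(A,C)$. If $(x-A)\cap\operatorname{cl}(O)\subset V$, one can take $z\in E(A,\operatorname{cl}(O))$.*

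*Proof.* (i) Suppose that $c\in\widehat C$, $o\in O$ and $c+o\notin O$. By (HB), some $f\in E^*$ is positive on $O$ and satisfies $f(c+o)\le0$. Since $C\subset\operatorname{cl}(O)$, we have $f\ge 0$ on $C$. Hence $f(c)\ge0$, a contradiction.

(ii) Put $K=\operatorname{cl}(O)$. For every $a\in A\cap(x-K)$, the section $A\cap(a-K)$ has an efficient point $z_a$ with respect to $K$. Then $z_a\in E(A,K)\subset\operatorname{Prop}E(A,C)$. The choice $a=x$ proves the last assertion.

For the first assertion, take $z=x$ if $x-A$ misses $O$. Otherwise choose $a\in A$ with $x-a\in O$. Then $x-z_a\in O+K\subset O$, so $x-z_a\in V$. ∎

The next lemma is a form of the dilation argument of [5, 8].

**Lemma 2.** *Let $C^\sharp\neq\emptyset$ and let $T\subset E$ be bounded. Then either $T$ misses the closure of some expansion, or $T$ meets $C+U$ for every convex balanced open neighbourhood $U$.*

*Proof.* Suppose that $T\cap(C+U)=\emptyset$ for some such $U$. Fix $\varphi\in C^\sharp$ and $R>0$ with $\varphi\le R$ on $T$. Choose a convex balanced open neighbourhood $W$ such that $(2R+2)W\subset U$ and $|\varphi|<1/2$ on $W$. With $B=\{p\in P:\varphi(p)=1\}$, the set
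$$O=\bigcup_{s>0}s(B+W)$$
is an expansion.

A point $t\in T\cap\operatorname{cl}(O)$ could be written as $t=s(b+u)+w$, with $s>0$, $b\in B$ and $u,w\in W$. Applying $\varphi$ gives $s\le2R+1$. Hence $t-sb\in(s+1)W\subset U$, which is impossible. ∎

This construction cannot avoid a point of $N$, because the closure of every expansion contains $\widehat C$. To avoid such points we dilate $C$ by a variable amount, which vanishes where $T$ touches $\widehat C$.

**Lemma 3.** *Let $C^\sharp\ne\emptyset$ and $e\in\operatorname{int}(C)$, and let $T$ be a bounded set disjoint from $P$. If $T$ meets every expansion, then there are $p\in P$, $t_n\in T$ and $c_n\in\widehat C$ such that $c_n-t_n\to0$ and*
$$\text{for every }\varepsilon>0,\qquad c_n+p-\varepsilon e\notin C\quad\text{for all large }n.\tag{2}$$

*Proof.* Let
$$G=\{g\in E^*: g\ge0\text{ on }C,\ g(e)=1\}.$$
Its members are bounded by $1$ in absolute value on the neighbourhood $(C-e)\cap(e-C)$. Thus $G$ is equicontinuous and weak$^*$ compact. Every nonzero continuous functional that is nonnegative on $C$ is a positive multiple of a member of $G$.

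For $t\in T$ we have $t\notin\operatorname{int}(C)$, so (HB) gives $g\in G$ with $g(t)\le0$. Let $g_t$ minimize $g(t)$ over $G$, and put $s_t=-g_t(t)\ge0$. The numbers $s_t$ are bounded, and
$$t+s_te\in\widehat C,\qquad g_t(t+s_te)=0.\tag{3}$$

Choose $\varphi\in C^\sharp$ with $\varphi\le1$ on $T$, and define
$$f_t=g_t+s_t\varphi,\qquad \rho(v)=\inf_{t\in T}f_t(v).$$
The family $(f_t)$ is nonempty and equicontinuous. Hence $\rho$ is finite, continuous, concave and positively homogeneous. Moreover, $\rho(t)\le f_t(t)\le0$ for $t\in T$. If $\rho$ were positive on $P$, then $\{\rho>0\}$ would be an expansion missing $T$.

Consequently there are $p\in P$ and $t_n\in T$ with
$$g_{t_n}(p)+s_{t_n}\varphi(p)\to0.$$
Both terms are nonnegative and $\varphi(p)>0$, so $g_{t_n}(p)\to0$ and $s_{t_n}\to0$. Put $c_n=t_n+s_{t_n}e$. By (3), $c_n\in\widehat C$ and
$$g_{t_n}(c_n+p-\varepsilon e)=g_{t_n}(p)-\varepsilon.$$
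This is negative for large $n$, which proves (2). ∎

The converse statements in metrizable spaces rest on the following lemma.

**Lemma 4.** *Let $E$ be metrizable, $p\in P$ and $c_n\in\widehat C$. Suppose that, for every neighbourhood $U$, we have $c_n+p+U\not\subset C$ for all large $n$. Then there are points $t_n\notin C$, defined for large $n$, such that $t_n-c_n\to0$ and every expansion contains all but finitely many $t_n$.*

*Proof.* Let $(U_k)$ be a decreasing base of neighbourhoods. Choose $n_1<n_2<\cdots$ so that $c_n+p+k^{-1}U_k\not\subset C$ for $n\ge n_k$. For $n_k\le n<n_{k+1}$, take $u_n\in U_k$ with $c_n+p+u_n/k\notin C$, and put
$$t_n=c_n+\frac{p+u_n}{k}.$$
Then $t_n-c_n\to0$. Also $t_n\notin C$, because $t_n+(1-1/k)p\notin C$. An expansion $O$ contains $p+u_n$ for large $n$, and then $t_n\in\widehat C+O\subset O$ by Lemma 1. ∎

**Theorem 1.** *Let $E$ be a separated topological vector space.*

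(i) *If $C$ satisfies* (A), *then* (1) *holds for every compact set $A\subset E$. If in addition $N=\emptyset$, the approximating points can be chosen proper efficient with a closed cone $K$.*

(ii) *If $E$ is metrizable and* (1) *holds for every compact set, then $C$ satisfies* (A).

*Proof.* (i) Let $x\in E(A,C)$ and let $V$ be an open neighbourhood. The set $T=(x-A)\setminus V$ is compact and misses $P\cup\{0\}$. By Lemma 1, it suffices to find an expansion that misses $T$.

If the first alternative of Lemma 2 holds, we are done, and Lemma 1 gives a closed $K$. Otherwise choose $t_U\in T\cap(C+U)$ for each convex balanced open neighbourhood $U$, and let $t\in T$ be a cluster point of this net. If $f\in E^*$ is nonnegative on $C$, then $f(t_U)>-\varepsilon$ whenever $U\subset\{|f|<\varepsilon\}$. Hence $f(t)\ge0$. Thus $t\in\widehat C$, and so $t\in N$. This settles the case $N=\emptyset$. In the remaining case, (A) provides a point $e\in\operatorname{int}(C)$.

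Suppose that $T$ meets every expansion, and take $p,t_n,c_n$ from Lemma 3. Since $T$ is compact and $c_n-t_n\to0$, the sequence $(c_n)$ has a cluster point $c\in T\cap\widehat C\subset N$. By (A), $c+p-\varepsilon e\in\operatorname{int}(C)$ for some $\varepsilon>0$. Therefore $c_n+p-\varepsilon e\in C$ for infinitely many $n$, contrary to (2).

(ii) Applying (1) to $A=\{0\}$ shows that $C^\sharp\neq\emptyset$. Suppose that $c\in N$, $p\in P$ and $c+p\notin\operatorname{int}(C)$. Apply Lemma 4 with $c_n=c$, and put
$$A=\{0,-c\}\cup\{-t_n:n\ge n_1\}.\tag{4}$$
Since $t_n\to c\ne0$, the set $A$ is compact and $0$ is isolated in it. The point $0$ is efficient, because $-A$ misses $P$. It is not proper efficient, because $-A$ meets every expansion. Thus (1) fails. ∎

For weakly compact sets in a locally convex space we need a stronger condition.

**(B)** $C^\sharp\neq\emptyset$, and the following holds. Let $(c_i)$ be a net in $\operatorname{cl}(C)$ that stays outside some neighbourhood and converges weakly to a point not in $P$. Then for each $p\in P$ there is a neighbourhood $U$ such that $c_i+p+U\subset C$ for arbitrarily large $i$.

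We write $(\mathrm B_s)$ for the same condition with sequences in place of nets. Constant sequences show that $(\mathrm B_s)$ implies (A).

A closed cone with a bounded base $B$ satisfies (B), because it contains no net of the kind described. Indeed, such a net would be weakly null. Write its terms as $s_ib_i$ with $b_i\in B$. A continuous functional that is at least $1$ on $B$ shows that $s_i\to0$, and hence $s_ib_i\to0$.

**Theorem 2.** *Let $E$ be locally convex.*

(i) *If $C$ satisfies* (B), *then* (1) *holds for every weakly compact set $A\subset E$, the closure being taken in the original topology. If $C$ is closed and has a bounded base, the cone $K$ can be chosen closed.*

(ii) *If $E$ is metrizable, then* (1) *holds for every weakly compact set if and only if $C$ satisfies $(\mathrm B_s)$.*

*Proof.* (i) Let $x\in E(A,C)$, let $V$ be a neighbourhood, and put $T=(x-A)\setminus V$. This set is bounded. Once more it suffices to find an expansion that misses $T$.

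We use the following observation twice. If $t_i\in T$, $c_i\in\operatorname{cl}(C)$ and $c_i-t_i\to0$, then some subnet of $(c_i)$ is of the kind described in (B). Indeed, a subnet converges weakly to a point of $x-A$, and that point is not in $P$. Also, if $V'$ is a balanced neighbourhood with $V'+V'\subset V$, then eventually $c_i\notin V'$.

If the first alternative of Lemma 2 holds, we are done, with a closed $K$. Otherwise, for each convex balanced open neighbourhood $U$, there are $t_U\in T$ and $c_U\in C$ with $t_U-c_U\in U$. The observation gives a net of the kind described in (B). This cannot happen if $C$ is closed and has a bounded base. In general, (B) now provides a point $e\in\operatorname{int}(C)$.

Suppose that $T$ meets every expansion, and take $p,t_n,c_n$ from Lemma 3. By the observation and (B), some neighbourhood $U$ satisfies $c_n+p+U\subset C$ for infinitely many $n$. Choosing $\varepsilon>0$ with $-\varepsilon e\in U$, we contradict (2).

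(ii) Weakly compact sets in a metrizable locally convex space are weakly sequentially compact (Šmulian's theorem, [13, §24.1]). In the proof of (i) we may therefore let $U$ run through a countable base and use subsequences throughout. Thus $(\mathrm B_s)$ is sufficient.

Conversely, assume (1) for all weakly compact sets. Then $C^\sharp\ne\emptyset$. Suppose that $(\mathrm B_s)$ fails for some $p\in P$ and some sequence $(c_n)$ with weak limit $c\notin P$. Lemma 4 applies, and the set (4) is weakly compact. Since $(c_n)$ stays outside a neighbourhood and $t_n-c_n\to0$, the point $0$ is isolated in this set for the original topology. As before, it is efficient but not proper efficient, a contradiction. ∎

**Example 1.** Let $H$ be a Hilbert space and let $S$ be any subset of its unit sphere. In $\mathbb R\times H$, consider
$$C=\operatorname{cone}\bigl(\{1\}\times(\{y:\|y\|<1\}\cup S)\bigr).$$
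This is the second-order cone with an arbitrary set of boundary rays removed. It satisfies (B).

To see this, let $(r_i,y_i)$ be a net as in (B), with weak limit $(r,y)$. Then $r>0$ and $\|y\|\le r$. If $(s,q)\in P$, then $y/r\ne q/s$, and so
$$\limsup_i\|y_i+q\|^2\le r^2+2\langle y,q\rangle+\|q\|^2<(r+s)^2.$$
Thus $(r_i,y_i)+(s,q)$ eventually keeps a fixed positive distance from the complement of $C$.

**Example 2.** Condition (A) and a bounded base do not imply $(\mathrm B_s)$, even in Hilbert space. Let $D$ consist of all $y\in\ell^2$ such that
$$\|y\|\le2,\qquad y_1^2+y_2^2+\sum_{n\ge3}\frac{y_n^2}{n^2}\le1,\qquad \sup_{n\ge3}\,(y_2+y_n)\le1.$$
At the unit vector $e_1$ only the middle constraint is active, and it is strictly convex. Hence $D\setminus\{e_1\}$ is convex, and every open segment from $e_1$ to another point of $D$ lies in $\operatorname{int}(D)$. The cone
$$C=\operatorname{cone}\bigl(\{1\}\times(D\setminus\{e_1\})\bigr)$$
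therefore has a bounded base and satisfies (A).

For $n\ge3$, the points $c_n=(1,\sqrt{1-n^{-2}}\,e_1+e_n)$ lie in $C$ and converge weakly to $(1,e_1)\notin P$. The functional $(r,y)\mapsto r-y_2-y_n$ is nonnegative on $C$ and vanishes at $c_n+(1,e_2)$. So $(\mathrm B_s)$ fails with $p=(1,e_2)$.

We now apply these results to the theorem of Arrow, Barankin, and Blackwell. Let $\operatorname{Ps}E(A,C)$ be the set of points of $A$ at which some $f\in C^\sharp$ attains its minimum over $A$. Such points are proper efficient, since $\{f>0\}$ is an expansion. For convex $A$, (HB) gives the converse. Thus, for convex sets, (1) is the same as
$$E(A,C)\subset\operatorname{cl}(\operatorname{Ps}E(A,C)).\tag{5}$$

Part (iii) of the next theorem uses the following classical facts about Banach spaces (see [7]).

- If $\operatorname{cl}(\operatorname{conv}(\Sigma))$ is weakly compact, its extreme points lie in the weak closure of $\Sigma$ (Milman).
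- Each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence in that set (Eberlein–Šmulian).
- The support points of a closed convex set are dense in its boundary (Bishop–Phelps).
- A weakly null sequence bounded away from $0$ has a basic subsequence (Bessaga–Pełczyński).

**Theorem 3.** (i) *If $C$ satisfies* (A), *then* (5) *holds for every compact convex set. Conversely, let $E$ be a Baire space or a barrelled locally convex space. If* (5) *holds for every compact convex set of dimension at most three, then $C$ satisfies* (A), *and hence* (1) *holds for all compact sets.*

(ii) *If $E$ is locally convex, and $C$ has a bounded base and satisfies* (A), *then* (5) *holds for every weakly compact convex set.*

(iii) *Let $E$ be a reflexive Banach space. Then* (5) *holds for every weakly compact convex set if and only if either $P$ is open, or $C$ has a bounded base and satisfies* (A).

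*Proof.* (i) The first assertion follows from Theorem 1. For the converse, the set $\{0\}$ shows that $C^\sharp\neq\emptyset$. We claim:

$(*)$ If $M$ is a nonempty compact convex set of dimension at most two that misses $P\cup\{0\}$, then some $f\in C^\sharp$ satisfies $f\le0$ on $M$.

Let $T=\{\lambda m:0\le\lambda\le1,\ m\in M\}$. This is a compact convex set of dimension at most three, and $0\in E(-T,C)$. Since $M$ is closed and $0\notin M$, (5) gives $w\in T\setminus M$ and $f\in C^\sharp$ with $f(w)=\max_Tf\ge0$. Write $w=\lambda m$ with $m\in M$ and $\lambda<1$. Then $\max_Tf\le\lambda\max_Tf$, so the maximum is $0$. This proves $(*)$.

Every $f\in C^\sharp$ is positive on $\operatorname{int}(\widehat C)$. Hence $0\notin\operatorname{int}(\widehat C)$, and $(*)$ applied to singletons gives
$$\operatorname{int}(\widehat C)\subset P.\tag{6}$$

Now fix $c\in N$ and $p\in P$. Given $v\in E$, choose $\eta\in(0,1)$ so small that
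$$M=\{c+sp+rv: s^2\le r\le s\le\eta\}$$
does not contain $0$. For every $f\in C^\sharp$ and all small $s>0$,
$$f(c+sp+s^2v)\ge sf(p)+s^2f(v)>0.$$
By $(*)$, the set $M$ must contain a point $c+sp+rv$ of $P$. Here $r>0$, because $c\notin P$. Adding $(1-s)p$, we obtain $c+p+rv\in C$.

Since $v$ was arbitrary, the closed convex symmetric set
$$(\widehat C-c-p)\cap(c+p-\widehat C)$$
is absorbing. Under either hypothesis on $E$, it is a neighbourhood. Thus $c+p\in\operatorname{int}(\widehat C)$, and (6) gives $c+p\in\operatorname{int}(C)$.

(ii) Choose $\varphi\in E^*$ that is at least $1$ on a bounded base of $C$. Each continuous seminorm is dominated by a multiple of $\varphi$ on $C$, and hence on $\operatorname{cl}(C)$. So $\operatorname{cl}(C)$ also has a bounded base.

Let $x\in E(A,C)$. If $x-A$ misses $N$, then $x\in E(A,\operatorname{cl}(C))$. By Theorem 2, $x$ lies in the closure of $\operatorname{Ps}E(A,\operatorname{cl}(C))$, which is a subset of $\operatorname{Ps}E(A,C)$.

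Otherwise take $c\in(x-A)\cap N$. By (A), $\operatorname{int}(C)\ne\emptyset$. By (HB), some $f\in E^*$ is positive on $\operatorname{int}(C)$ and nonpositive on $x-A$. For $p\in P$, condition (A) gives $f(p)\ge f(c+p)>0$. Hence $x$ itself belongs to $\operatorname{Ps}E(A,C)$.

(iii) If $P$ is open, it is an expansion, and every efficient point is proper efficient. Together with (ii), this proves sufficiency.

Conversely, assume (5) for all weakly compact convex sets. By (i), condition (A) holds. Suppose that $P$ is not open and that $C$ has no bounded base.

First, $\operatorname{cl}(C)$ is pointed. Otherwise there is $l\neq0$ with $\pm l\in\operatorname{cl}(C)$. Members of $C^\sharp$ vanish at $l$, so $\pm l\in N$. By (A), every $p\in P$ is then the midpoint of the interior points $p\pm l$, and $P$ is open.

Let $\Sigma$ be the set of unit vectors of $C$. Since $\operatorname{conv}(\Sigma)$ is not a base, its closure contains $0$. By pointedness, $0$ is an extreme point of that closure. The theorems of Milman and Eberlein–Šmulian give a weakly null sequence $(c_n)$ in $\Sigma$.

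Next, there are $p\in P$ and $g\in E^*\setminus\{0\}$ with $g\ge0$ on $C$ and $g(p)=0$. If $\operatorname{int}(C)\neq\emptyset$, take $p\in P\setminus\operatorname{int}(C)$ and use (HB). If $\operatorname{int}(C)=\emptyset$, then $N=\emptyset$ by (A). In that case $C$ is closed, and the Bishop–Phelps theorem gives a nonzero support point $p$.

Choose $e$ with $g(e)=1$. Passing to a subsequence, assume that $g(c_n)<n^{-2}$, and put
$$t_n=c_n+\frac pn-\frac e{n^2}.$$
Then $g(t_n)<0$, $\|t_n\|\to1$, and $(t_n)$ is weakly null. Let $Q$ be the closed convex cone generated by a basic subsequence $(t_{n_k})$. Each element of $Q$ is the sum of a series $\sum_k a_kt_{n_k}$ with $a_k\ge0$. Hence $g<0$ on $Q\setminus\{0\}$.

Let $T$ be the intersection of $Q$ with the closed unit ball. Then $-T$ is weakly compact and convex, and $0\in E(-T,C)$. For each $f\in C^\sharp$ we have $f(t_n)>0$ for large $n$. So the maximum of $f$ on $T$ is positive, and it is attained only at unit vectors. Thus $\operatorname{Ps}E(-T,C)$ lies on the unit sphere, contrary to (5). ∎

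The dimension three in (i) cannot be lowered. The cone $C=\mathbb R^2_+\times\mathbb R$ fails (A). Let $A\subset\mathbb R^3$ be compact and convex, of dimension at most two, and project it onto the first two coordinates. If the projection is injective on $A$, then (5) follows from the planar case. If not, the image is a segment or a point, and every efficient point of $A$ lies in $\operatorname{Ps}E(A,C)$.

By Theorems 2 and 3, the cone of Example 2 has the density property for all weakly compact convex sets, but not for all weakly compact sets.

A space that is not locally convex may have very few open convex sets. One might therefore hope to recover density by using a notion of proper efficiency that does not involve them. Call $x\in A$ *Benson proper* [3] if
$$\operatorname{cl}(\operatorname{cone}(A+C-x))\cap(-P)=\emptyset.$$
By Lemma 1(i), every proper efficient point is Benson proper. We shall use Kalton's theorem [12]: a complete metrizable topological vector space is locally convex if every continuous linear functional on every closed subspace has a continuous linear extension to the whole space.

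**Theorem 4.** *Let $E$ be complete and metrizable.*

(i) *If $C$ is closed but not weakly closed, then some compact convex set has an efficient point outside the closure of its Benson proper points.*

(ii) *The space $E$ is locally convex if and only if, for every closed convex cone with a base and every compact convex set, the Benson proper points are dense in the efficient points. The same equivalence holds for proper efficient points.*

*Proof.* Let $|\cdot|$ be an $F$-norm defining the topology, and put $U_n=\{v:|v|<1/n\}$. For any convex cone $L$, separation from the open convex set $L+\operatorname{conv}(U_n)$ shows that
$$\widehat L\subset L+\operatorname{conv}(U_n).\tag{7}$$

(i) Take $c\in\widehat C\setminus C$. Since $C$ is closed, there is $p\in P$ with $w=c+p\notin C$. Choose $\eta>0$ such that $2\eta$ is less than the distance from $w$ to $C$. By (7),
$$c=c_n+a_n,\qquad c_n\in C,\quad a_n\in Q_n=\operatorname{conv}(F_n),$$
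where $F_n\subset U_n$ is finite. Choose $\varepsilon_n>0$ with $|\varepsilon_nq|\le2^{-n}\eta$ for all $q\in Q_n$, and put
$$S=\Bigl\{\sum_{n\ge1}\varepsilon_nq_n:q_n\in Q_n\Bigr\},\qquad A=S-[0,1]w.$$
The series converges uniformly on the compact product $\prod_nQ_n$. Hence $S$ and $A$ are compact and convex, and $|s|\le\eta$ for $s\in S$.

Let $z\in A\setminus(S-w)$. Then $z=\sum_n\varepsilon_nq_n-\lambda w$ with $q_n\in Q_n$ and $0\le\lambda<1$. The convex cone $\operatorname{cone}(A+C-z)$ therefore contains $-w$, as well as $C$.

Write $q_n$ as a convex combination of points of $F_n$, and let $v_n\in F_n$ have a positive coefficient $\mu_n$. Then $q_n+\mu_n(a_n-v_n)\in Q_n$, so the same cone contains $a_n-v_n$. Consequently it contains
$$-w+c_n+(a_n-v_n)=-p-v_n,$$
which tends to $-p$. Thus $z$ is not Benson proper. All Benson proper points of $A$ therefore lie in the closed set $S-w$.

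Now fix $s_0\in S$, and take an efficient point $x$ of the section $A\cap(s_0-C)$. It is efficient in $A$. If $x=s-w$ with $s\in S$, then $w+s_0-s\in C$, contrary to the choice of $\eta$. So $x\notin S-w$, as required.

(ii) If $E$ is locally convex, Theorem 1 applies. Suppose that it is not. By (i), it suffices to find a closed convex cone with a base that is not weakly closed. If $E^*$ annihilates a vector $v\ne0$, the ray generated by $v$ is such a cone. We may therefore assume that $E^*$ separates points.

By Kalton's theorem, some continuous linear functional $\psi$ on a closed subspace has no continuous linear extension. Let $M=\ker\psi$, and choose $v$ with $\psi(v)=1$. Every $f\in E^*$ that vanishes on $M$ also vanishes at $v$, since otherwise $f/f(v)$ would extend $\psi$. Hence $v\in\widehat M\setminus M$.

By (7), there are $m_n\in M$ with $v-m_n\in\operatorname{conv}(U_n)$. These points converge weakly to $v$. Choose $\varphi\in E^*$ with $\varphi(v)=1$. After discarding finitely many terms, we have $\varphi(m_n)\ge1/2$ for all $n$.

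Let $C\subset M$ be the closed convex cone generated by the $m_n$. For each $f\in E^*$ the sequence $(f(m_n))$ is bounded, so $|f|$ is dominated on $C$ by a multiple of $\varphi$. Since $E^*$ separates points, $\varphi>0$ on $C\setminus\{0\}$. Thus $\{c\in C:\varphi(c)=1\}$ is a base of $C$, while $v\in\widehat C\setminus C$. ∎

## Concluding remarks

The closest earlier work is Fu's paper [8]. The use of dilating cones and their sections in Lemmas 1 and 2 comes from Henig [11], Borwein and Zhuang [5], and [8]. When $N=\emptyset$, Theorem 1(i) also follows by applying Fu's theorem in the weak topology, and we claim no novelty for that case. Versions of the Arrow–Barankin–Blackwell theorem in topological vector spaces were studied by Zheng [18]. Bitran and Magnanti [4] treated closed cones containing lines in finite dimensions, and obtained approximation modulo the lineality space. What is added here is the treatment of nonclosed cones, through Lemma 3, together with the necessity of the conditions for general convex cones.

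For closed cones in normed spaces, Theorem 3(ii) is due to Petschke [17]. Later variants, including results based on weak-to-norm continuity, are found in [2, 16]. Daniilidis, De Bernardi, and Miglierina [6] showed that (5) can fail for a weakly compact convex subset of $\ell^2$ with its usual order. By Theorem 3(iii), such a set exists for every closed pointed cone without a bounded base in a reflexive Banach space.

Göpfert, Tammer, and Zălinescu [10], Newhall and Goodrich [15], and García-Castaño and Melguizo-Padial [9] keep the cone closed and weaken the compactness of $A$. Our sufficiency proofs allow a relaxation of this kind too. To approximate $x$ in Theorem 1 or 2, it is enough that $A_0=A\cap(x-\operatorname{cl}(O_0))$ be compact, or weakly compact respectively, for one expansion $O_0$. The proof gives an expansion $O$ with $(x-A_0)\cap O\subset V$, and Lemma 1 then applies to $A$ and $O\cap O_0$.

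Two questions are not settled here. We have proved that (A) is necessary only in metrizable, Baire or barrelled spaces. We have also not characterized the cones that satisfy (5) for all weakly compact convex sets in a general nonreflexive Banach space.
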